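# The Price of an Individualized Layer: Efficiency and Detectability in Multilayer Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In optical imaging of breast tissue, patient-specific signals are faint compared with the background. The model of Tang, Bi and Qu (2019) represents them by adding one free rank-one layer per subject to layers shared by the population. We ask how much information about the population layers this freedom costs, and find that the faint layers are the expensive ones. For large images of any order and any number of modalities, the cost vanishes if and only if the individualized layer can be detected reliably from one subject. If it cannot be detected at all, only the information in contrasts between modalities survives. For matrix images we compute the semiparametric efficiency between these extremes. With one modality and isotropic layers it is
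$$1-\sqrt{1-\theta^2}\;\frac{\arcsin\theta}{\theta},$$
where $\theta<1$ is the energy of a layer relative to the spectral threshold, and it is $1$ for $\theta\ge1$. Explicit unbiased estimating equations attain this bound. Constraining the layers to be orthogonal recovers none of the loss.

## 1 Introduction

Cancer images combine structure common to a population with features, such as microvesicles, whose positions vary between patients. Tang, Bi and Qu (2019) model each image as a weighted sum of rank-one population layers, plus a rank-one individualized layer, plus noise. They stress that the individualized signals are weak.

Every new subject brings new parameters, so this is an incidental-parameter problem (Neyman and Scott, 1948). At a fixed image size, only the population layers can be learned with increasing precision. How many more subjects are needed to learn them because each subject has a free layer? One might expect a faint layer to be harmless. However, rank-one tensors span the whole image space. If the layers cannot be seen one at a time, a slight dependence between layers and loadings can imitate a change in the population structure.

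The closest statistical theory concerns the joint and individual variation model of Lock et al. (2013). Yang and Ma (2025) obtain minimax rates for strong signals and exhibit an error floor for spectral estimators. Song, Yang and Ma (2026) determine the two-view rate up to constants. Their upper bounds require the individual components to be above the spectral threshold. Agterberg (2026) treats weaker signals when the subspace is fully shared, and Borsoi et al. (2024) prove uniqueness for personalized tensor decompositions.

Another line of work fits algebraic sets by debiasing polynomial moments (Usevich and Markovsky, 2014; González-Sanz et al., 2025), which gives root-$N$ consistency in fixed dimension. Semiparametric theory describes the optimal variance through a Hilbert space projection (Amari and Kawanabe, 1997; van der Vaart, 1998). The projection is explicit when the incidental means range over a line (Bickel and Ritov, 1987). To our knowledge it has not been evaluated when they range over low-rank tensors.

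We evaluate it for large images. Theorem 1 shows that full efficiency is equivalent to reliable detection of the individualized layer. Theorem 2 gives the exact efficiency for matrix images with weak layers, in terms of the inner product between two subjects' layers. For isotropic layers, the two results determine the constant on both sides of the transition of Baik, Ben Arous and Péché (2005), and at the transition itself.

Section 2 sets up the model and constructs unbiased estimating functions. Section 3 turns them into an estimator. Section 4 states the results, Section 5 gives numerical values, and Section 6 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Notation and Operations

Let $\mathbb V=\mathbb R^{p_1\times\cdots\times p_D}$ with $D\ge2$, inner product $\langle\cdot,\cdot\rangle$ and Frobenius norm $|\cdot|$. We count zero as a rank-one tensor. On any Euclidean space, $Z$ denotes a standard Gaussian vector and $\varphi$ its density. The standard normal distribution function is $\Phi$.

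An image with $M$ modalities lies in $\mathbb V^M$. The isometry $JS=M^{-1/2}(S,\dots,S)$ copies a tensor into every modality. We write $\bar X=J^\top X$.

### 2.2 Basic Framework and Background

We take the noise to be Gaussian with known variance, scaled to one. The model is
$$X_i=Bw_i+JS_i+Z_i,\qquad i=1,\dots,N. \tag{1}$$
Here $w_i\in\mathbb R^R$ contains the loadings and $S_i$ has rank one. The $R$ columns of $B$ are linearly independent, and each consists of $M$ rank-one population layers. Let $\mathbb L$ be their span, $\Pi$ the projection onto $\mathbb L^\perp$, and $\mathbb F_d$ the span of all mode-$d$ population factors. The orthogonality constraint of Tang, Bi and Qu is treated in Proposition 2.

Following Kiefer and Wolfowitz (1956), we draw the $(w_i,S_i)$ independently from an unrestricted unknown law $G$. Let $f$ be the density of $X$. Let $\mathcal T$ be the closed span in $L^2(f)$ of the functions $\varphi(\cdot-Bw-JS)/f$, over all $w$ and all rank-one $S$. A function is orthogonal to $\mathcal T$ exactly when it is *unbiased*, that is, has mean zero for every fixed $(w,S)$.

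Consider a smooth path of the population factors, along which $B$ has derivative $\dot B$. The *efficient information* $I$ is the squared distance from the score of this path to $\mathcal T$. Contaminating $G$ by point masses gives a convex cone of scores which, with the constants, spans $\mathcal T$. Hence no regular estimator of the path parameter has asymptotic variance below $1/I$, and no estimator has a smaller local asymptotic minimax quadratic risk (van der Vaart, 1998, Theorems 25.20–25.21).

We evaluate $I$ at laws under which the two kinds of layer appear well separated.

**(C1)** $G$ has compact support, $w$ and $S$ are independent, and $S\in\mathbb W:=\mathbb F_1^\perp\otimes\cdots\otimes\mathbb F_D^\perp$.

This condition describes the truth and is not known to the analyst. Put
$$\hat w=E(w\mid X),\qquad H=\Pi\dot B\hat w,\qquad I_0=E|H|^2 .$$
Then $I_0$ is the efficient information when the individualized layers are revealed or known to be absent (Section A.1).

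Let $\Lambda=\Pi JJ^\top\Pi$, acting on $\mathbb L^\perp$. Its kernel consists of the *contrasts*, whose $M$ components sum to zero and which therefore cancel $S$. Let $I_c$ be the expected squared norm of the projection of $H$ on this kernel. We will see that $I_c\le I\le I_0$. When $I_0>I_c$, define
$$\operatorname{eff}=\frac{I-I_c}{I_0-I_c}.$$
For one modality, $\Lambda$ is the identity and $\operatorname{eff}=I/I_0$.

### 2.3 Unbiased Removal of the Individualized Layer

Choose subspaces $\mathbb U_d\supseteq\mathbb F_d$ of dimension at most $2MR$, and let $\mathbb U=\bigotimes_d\mathbb U_d$. In the mode-1 matricization, give label $1$ to the rows in $\mathbb U_1$ and the columns in $\bigotimes_{d\ge2}\mathbb U_d$. Give label $0$ to the rows in $\mathbb U_1^\perp$ and the columns in $\bigotimes_{d\ge2}\mathbb U_d^\perp$. This defines a *corner* $\bar X_{11}$, two *borders* $\bar X_{10},\bar X_{01}$, and a *core* $\bar X_{00}$. Population layers affect only the corner.

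A *filter* consists of a scalar function $\Gamma$ and a core-valued function $T$ of the core, of at most exponential growth, such that
$$E\,\Gamma(s+Z)=E\langle T(s+Z),s\rangle\quad\text{for every } s. \tag{2}$$
For $K\in\mathbb U^M\cap\mathbb L^\perp$, with $\Gamma$ and $T$ evaluated at $\bar X_{00}$, define
$$W_K(T)=\langle J^\top K,\ \bar X_{10}T^\top\bar X_{01}\rangle,\qquad \phi_K=\Gamma\,\langle K,X\rangle-W_K(T). \tag{3}$$

**Lemma 1.** *For every filter, $\phi_K$ is unbiased.*

Predicting a corner from the other three blocks is the idea behind bi-cross-validation (Owen and Perry, 2009). Condition (2) makes the resulting residual exactly unbiased under noise.

### 2.4 Filters for Strong and Weak Layers

Let
$$L_t(x)=E\exp\{t\langle S_{00},x\rangle-t^2|S_{00}|^2/2\},\qquad L=L_1 .$$
For strong layers take $\chi=\mathbf 1\{L>1\}$ and
$$\Gamma=\chi-E\chi(Z),\qquad T(x)=\int_0^1\frac{E\{Z\,\chi(\rho x+\sqrt{1-\rho^2}\,Z)\}}{\sqrt{1-\rho^2}}\,d\rho . \tag{4}$$
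This is the semigroup solution of Stein's equation (Barbour, 1990). We verify (2) in Section A.3.

For weak layers, let $m$ be the limiting moment generating function of the inner product of two independent layers, as in (C3) below. Put $\omega(t)=m(t)/m(1)$. When $\Lambda K=\lambda K$ with $\lambda>0$, take
$$T=\frac1L\int_0^1t^{\lambda-1}\omega(t)\nabla L_t\,dt,\qquad \Gamma(x)=\langle x,T(x)\rangle-\operatorname{div}T(x). \tag{5}$$
Here (2) is Gaussian integration by parts (Stein, 1981).

## 3 Computation

Call $S$ *isotropic* if it has a fixed norm $\mu$ and its unit factors are independent and uniform on the spheres of $\mathbb F_d^\perp$. Its strength is $\theta=\lim\mu^2/\sqrt{p_1p_2}$ as the image grows.

We describe the estimator for $D=2$ and $M=1$. Let $B(\beta)$ be a smooth local parametrization whose two factor matrices have full column rank. Fix a working law satisfying (C1), with isotropic $S$ and $\theta>0$.

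For $\theta<1$, use (5) with $\lambda=1$ and $m(t)=(1-\theta^2t^2)^{-1/2}$. For $\theta\ge1$, use (4), after convolving $\chi$ with a sufficiently narrow Gaussian kernel.

> **Algorithm 1: Filtered estimating equations**
>
> 1. *(Rotation)* Rotate rows and columns, smoothly in $\beta$, so that the first $R$ coordinates span $\mathbb F_1$ and $\mathbb F_2$.
> 2. *(Individualized layers)* For each pixel $(a,b)$ with $\min(a,b)\le R$, form a core by deleting the first $R$ rows and columns, row $a$ and column $b$. Set
> $$\widetilde X_{ab}=\Gamma(X_{00})X_{ab}-X_{a0}T(X_{00})^\top X_{0b}.$$
> Set all other entries of $\widetilde X$ to zero.
> 3. *(Population layers)* Compute $\hat w$ under the working law and set $\psi_j(X;\beta)=\langle\Pi(\partial_jB)\hat w,\widetilde X\rangle$.
> 4. *(Estimation)* Solve $\sum_i\psi(X_i;\beta)=0$.

The working law affects the variance of these equations but never biases them.

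## 4 Theory

Each information quantity refers to $N\to\infty$ at a fixed image size. We now let the image grow, with $D,M,R$ fixed. The results hold along any sequence of population layers, directions $\dot B$ and laws of $w$.

We assume that no fixed slice of $S$ carries unbounded energy. Write $S\times_d y$ for the contraction of mode $d$ with a vector $y$.

**(C2)** For every $k$ and $d$, $\sup_{|y|=1}E|S\times_d y|^k$ is bounded.

Let $\tau$ be the total variation distance between $S+Z$ and $Z$, and let $L^*$ be their likelihood ratio. Thus $\tau\to1$ means that the layer can be detected reliably from one subject. When $\tau\to0$, no test improves on guessing.

**Theorem 1.** *Assume (C1) and $I_0>I_c$. At every image size,*
$$\operatorname{eff}\le1-\frac1{E\{1/L^*(Z)\}} . \tag{6}$$
*If $\tau\to0$, then $\operatorname{eff}\to0$. Under (C2), $\operatorname{eff}\to1$ if and only if $\tau\to1$.*

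For the intermediate range, take $D=2$ and write $S=\mu uv^\top$, with unit vectors $u,v$ and possibly random $\mu$. Superscripts denote independent copies.

**(C3)** The inner products $\langle u^1,u^2\rangle$ and $\langle v^1,v^2\rangle$ tend to zero in probability. The six *overlaps* $\langle S^a,S^b\rangle$, $1\le a<b\le4$, converge jointly in law to independent copies of a variable $\xi$. For some $\eta>0$, $E\exp\{(1+\eta)|\langle S^1,S^2\rangle|\}$ is bounded.

Let $m(t)=Ee^{t\xi}$, and define
$$\mathcal E(0)=1,\qquad \mathcal E(\lambda)=\frac1{m(1)}\int_0^1t^\lambda m'(t)\,dt\quad(0<\lambda\le1).$$

**Theorem 2.** *For $D=2$, under (C1)–(C3),*
$$I=E\langle H,\mathcal E(\Lambda)H\rangle+o(I_0).$$
*In particular, for one modality, $I/I_0\to1-\int_0^1m(t)\,dt\,/\,m(1)$.*

For isotropic layers these results give a closed form. Set $\mathcal E_0=0$ and
$$\mathcal E_\theta=\begin{cases}1-\sqrt{1-\theta^2}\,\dfrac{\arcsin\theta}{\theta},&0<\theta<1,\\[2mm] 1,&\theta\ge1.\end{cases} \tag{7}$$

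**Corollary 1.** *Assume (C1), with $S$ isotropic of strength $\theta<\infty$ and all $p_d\to\infty$ at comparable rates.*

1. *If $D=2$ and $M=1$, then $I/I_0\to\mathcal E_\theta$ in every direction with $I_0>0$.*
2. *If $D=2$ and $\dot B$ moves one mode-$d$ factor of one modality orthogonally to $\mathbb F_d$, then $I/I_0\to1-(1-\mathcal E_\theta)/M$.*
3. *If $D\ge3$ and $\theta<1$, then $\operatorname{eff}\to0$.*

**Remark 1.** In the original units, $\mu^2=M|\mathcal S|^2/\sigma^2$, where $\mathcal S$ is the layer added to each modality and $\sigma^2$ is the noise variance. Additional modalities therefore help twice: they supply contrasts, and they multiply $\theta$ by $M$.

The next result shows that the bound is attained. Let $\mathbf I_0$ be the matrix of the quadratic form $I_0$ in the coordinates $\beta$.

**Proposition 1.** *In the setting of Section 3, let $p_1\asymp p_2$ and let $\mathbf I_0$ be nonsingular. For every compactly supported $G$ under which $E\,\partial_\beta\psi$ is nonsingular, the equations of Algorithm 1 have a root-$N$ consistent, asymptotically normal root. Under the working law this condition holds for large images, and the asymptotic covariance is $\{1+o(1)\}\,\mathcal E_\theta^{-1}\mathbf I_0^{-1}$ in the positive semidefinite order.*

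Tang, Bi and Qu require each $S_i$ to be orthogonal to every population layer. Define $I^{\rm orth}$ as we defined $I$, with two changes. Only such $S$ are used to span $\mathcal T$, and the true layers are rotated along with the spaces $\mathbb F_d$ so that the path remains feasible.

**Proposition 2.** *In part 1 of Corollary 1, let $\theta<1$. Suppose that the factor matrices $B^d\in\mathbb R^{p_d\times R}$ have least singular values bounded away from zero, and that $|\dot B^1|^2+|\dot B^2|^2=O(I_0)$. Then $I^{\rm orth}/I_0\to\mathcal E_\theta$.*

## 5 Numerical Illustration

The table evaluates (7). Its last row is the factor by which the number of subjects must grow to match the asymptotic precision available without individualized layers.

| Strength $\theta$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | $\ge1$ |
|---|---|---|---|---|---|---|
| Efficiency | 0.021 | 0.093 | 0.252 | 0.458 | 0.796 | 1 |
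| Sample size factor | 46.8 | 10.7 | 4.0 | 2.2 | 1.3 | 1 |

As $\theta\to0$, the factor grows like $3/\theta^2$.

## 6 Discussion

The cost of an individualized layer is governed by its visibility in a single subject. A detectable layer can be removed at no first-order cost. An undetectable one eliminates, asymptotically, all information outside the modality contrasts, however strong the population layers are.

Our limits are iterated, with $N$ growing first, and we do not determine how large $N$ must be relative to the image. We assume Gaussian noise of known variance and evaluate the bound only at laws satisfying (C1). Proposition 1 is local and does not address initialization. Individualized layers of higher rank, and the intermediate regime for $D\ge3$, remain open.

## Supplementary Materials

We use two classical inequalities for the standard Gaussian measure $\gamma$.

* *Ehrhard (1983).* For convex sets $A_0,A_1$, the function $a\mapsto\Phi^{-1}\gamma\{(1-a)A_0+aA_1\}$ is concave on $[0,1]$.
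* *Nelson (1973).* The operator $P_\rho h(x)=Eh(\rho x+\sqrt{1-\rho^2}Z)$ is a contraction from $L^2(\gamma)$ to $L^{1+\rho^{-2}}(\gamma)$.

### A.1 Proof of Lemma 1 and a Reduction

Fix $(w,S)$. The variables $\langle K,X\rangle,\bar X_{10},\bar X_{01},\bar X_{00}$ are independent, with means $\langle J^\top K,S_{11}\rangle,S_{10},S_{01},S_{00}$. Since $S$ has rank one, $S_{10}T^\top S_{01}=\langle T,S_{00}\rangle S_{11}$. Thus
$$E\phi_K=\{E\Gamma-E\langle T,S_{00}\rangle\}\langle J^\top K,S_{11}\rangle=0,$$
which proves Lemma 1.

Under (C1), the projection $X_{\mathbb L}$ of $X$ on $\mathbb L$ is independent of $\Pi X=JS+\Pi Z$. Let $P$ be the law of $\Pi X$ and $Q$ that of $\Pi Z$. Then $dP/dQ=L^*$, which depends only on the projection of $\bar X$ on $\mathbb W$. Let $\mathcal T'$ be the closed span in $L^2(P)$ of
$$\exp\{\langle\Pi JS',X\rangle-|\Pi JS'|^2/2\}/L^*,\qquad S'\text{ of rank one}. \tag{8}$$

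A Gaussian mixture density is at least $ce^{-C|x|}\varphi(x)$. The functions spanning $\mathcal T$ and $\mathcal T'$ therefore depend smoothly on their parameters in $L^2$. We may differentiate them, or integrate them over compact sets, without leaving these spaces.

Let $\tilde\ell_K$ be the projection of $\langle K,X\rangle$ on the orthogonal complement of $\mathcal T'$, and put $q(K)=E_P\tilde\ell_K^2$. We claim that the efficient score is $\tilde\ell_H$, so that
$$I=E\,q(H). \tag{9}$$

The score is $E\{\langle\dot Bw,X-Bw-JS\rangle\mid X\}$. The part of $\dot B$ in $\mathbb L$ amounts to a linear change of $w$ and contributes an element of $\mathcal T$. Every term of $\dot B$ retains a population factor, so $\Pi\dot Bw\perp JS$. The rest of the score is therefore $\langle H,X\rangle$.

Now $\hat w_r$ depends only on $X_{\mathbb L}$. Its product with (8) is $\int w_r\varphi(x-Bw-\Pi JS')\,dG/f$, which lies in $\mathcal T$ because $\Pi JS'-JS'\in\mathbb L$. Its product with a function orthogonal to $\mathcal T'$ is unbiased, because $X_{\mathbb L}$ and $\Pi X$ are independent given any mean. This proves (9). Without individualized layers, $\langle H,X\rangle$ is itself unbiased and the information is $I_0$.

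Choose $\mathbb U_d$ to contain the mode-$d$ factors and their derivatives. Then $H$ takes values in
$$\mathbb K=\mathbb L^\perp\cap(\mathbb U\cap\mathbb W^\perp)^M,$$
a $\Lambda$-invariant space of bounded dimension. For $K\in\mathbb K$, the variable $\langle K,X\rangle=\langle K,Z\rangle$ is independent of the core, the borders and $L^*$.

Given $S$ and the core, $W_K(T)$ is a polynomial of degree two in the border noise. Expanding it gives, for $|K|=1$,
$$E\{|W_K(T)|^r\mid S,\bar X_{00}\}^{1/r}\le C_r|T|(1+|S_{10}|)(1+|S_{01}|). \tag{10}$$
Under (C2), all moments of $|S-S_{00}|$ are bounded, because the $\mathbb U_d$ have bounded dimension.

### A.2 Negative Moments

The following argument is adapted from Paouris and Valettas (2018). It applies to the likelihood ratio of any Gaussian location mixture, since such a ratio is log-convex.

**Lemma 2.** *Suppose that $\log L$ is convex, $EL(Z)=1$ and $E\min\{L(Z),1\}\ge c>0$. Then $EL(Z)^{-k}\le C(c,k)$ for every $k>0$.*

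*Proof.* We may assume that $L$ is not constant. The hypothesis gives $\gamma(L>c/2)\ge c/2$, and Markov's inequality gives $\gamma(L>4/c)\le c/4$. By Ehrhard's inequality, $h(y)=\Phi^{-1}\gamma(\log L\le y)$ is concave. Its chord between $y_0=\log(c/2)$ and $\log(4/c)$ has slope at least some $c'>0$ depending only on $c$. Hence
$$h(y)\le\Phi^{-1}(1-c/2)-c'(y_0-y)\qquad(y\le y_0).$$
Thus $\log L$ has a Gaussian lower tail with constants depending only on $c$. ∎

### A.3 Proof of Theorem 1

*Upper bound.* Write $K\in\mathbb K$ as $K_0+K_1$, with $K_0$ in the kernel of $\Lambda$ and $K_1$ in its range. The function $\langle K_0,X\rangle$ is unbiased and uncorrelated with $\langle K_1,X\rangle$. Hence $q(K)=|K_0|^2+q(K_1)$, and $I_c\le I\le I_0$.

Differentiate (8) at $S'=0$ along rank-one directions. These span $\mathbb V$, so $g=\langle K_1,X\rangle/L^*$ belongs to $\mathcal T'$. Moreover,
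$$E_P\{g\langle K_1,X\rangle\}=|K_1|^2,\qquad E_Pg^2=|K_1|^2E_Q(1/L^*).$$
Projecting on $g$ and using (9) proves (6).

Since $1-\tau=E_Q\min(L^*,1)$, Lemma 2 gives
$$\tau\le1-c\quad\Longrightarrow\quad\operatorname{eff}\le1-1/C(c,1). \tag{11}$$
So $\operatorname{eff}\to1$ forces $\tau\to1$. If $\tau\to0$, then $L^*\to1$ in $Q$-probability, and $1/L^*$ is uniformly integrable by Lemma 2. Then (6) gives $\operatorname{eff}\to0$.

*The core detects the layer.* Suppose that $\tau\to1$. Choose sets $\mathcal R$ with $\Pr(Z\in\mathcal R)\to0$ and $\Pr(S+Z\notin\mathcal R)\to0$. By Cauchy–Schwarz,
$$\Pr(S_{00}+Z\notin\mathcal R\mid S)\le e^{|S-S_{00}|^2/2}\Pr(S+Z\notin\mathcal R\mid S)^{1/2}.$$
The right side tends to zero in probability. Both error probabilities of the core likelihood ratio test $\chi$ therefore vanish. For the pair (4), this gives $E_P(\Gamma-1)^2\to0$.

*The pair (4) is a filter.* Put $\pi(s)=E\chi(s+Z)$. Conditioning on the combined Gaussian noise inside $\chi$ gives
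$$E\,T(s+Z)=\int_0^1E\{Z\chi(\rho s+Z)\}\,d\rho=\int_0^1\nabla\pi(\rho s)\,d\rho .$$
The inner product with $s$ is $\pi(s)-\pi(0)$, which is (2). This holds for any bounded $\chi$.

*The correction is negligible.* By Bessel's inequality, the numerator in (4) has squared norm at most $P_\rho\chi(x)\{1-P_\rho\chi(x)\}$. The inequalities of Minkowski and Jensen yield
$$\{E|T(s+Z)|^2\}^{1/2}\le\int_0^1\left[\frac{\pi(\rho s)\{1-\pi(\rho s)\}}{1-\rho^2}\right]^{1/2}d\rho. \tag{12}$$

The set $\{L\le1\}$ is convex, so $h(\rho)=\Phi^{-1}\{1-\pi(\rho s)\}$ is concave by Ehrhard's inequality. Its value $h_0=h(0)$ does not depend on $s$ and tends to infinity. Let $b=\sqrt{h_0}$. Once $h$ has fallen to $b$ within $[0,1]$, its slope is at most $-(h_0-b)$. Thus $|h|\le b$ on a set of length at most $2b/(h_0-b)$. Elsewhere, $\pi(1-\pi)\le\Phi(-b)$.

Consequently (12) tends to zero uniformly in $s$. By (10) and (C2), $\phi_K-\langle K,X\rangle\to0$ in $L^2(P)$, uniformly over unit $K\in\mathbb K$. Since $\phi_K$ is unbiased, $q(K)\to1$ uniformly. Applying this to $K_1$ gives $\operatorname{eff}\to1$. ∎

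### A.4 Likelihood Ratios of Weak Layers

These likelihood ratios have been studied by Onatski, Moreira and Hallin (2013) and by El Alaoui and Jordan (2018). The latter prove related overlap estimates for product priors by the cavity method. We obtain the estimates needed here by analytic continuation. Define
$$\varepsilon_t=t^{-1}\langle\nabla\log L_t,\nabla\log L\rangle-m'(t)/m(t).$$

**Lemma 3.** *Assume (C1)–(C3).*

1. *Uniformly in $0<t\le1$, $L_t$ is bounded in $L^{2+\eta}(Q)$, while $1/L_t$ and $t^{-1}|\nabla\log L_t|$ are bounded in every $L^k(Q)$. The bounds for $t=1$ also hold for $L^*$.*
2. *Under both $Q$ and $P$, we have $L/L^*\to1$ and, for each $t\in(0,1]$, $\varepsilon_t\to0$ in probability.*

*Proof.* We first transfer (C3) to $\zeta_{ab}=\langle S^a_{00},S^b_{00}\rangle$. Subscripts on $u,v$ denote the projections of Section 2.3. Then
$$\langle S^1,S^2\rangle-\zeta_{12}=\mu^1\mu^2\{\langle u_1^1,u_1^2\rangle\langle v^1,v^2\rangle+\langle u_0^1,u_0^2\rangle\langle v_1^1,v_1^2\rangle\}.$$
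For two independent copies of a random vector $y$, we have $E\langle y^1,y^2\rangle^k=|Ey^{\otimes k}|^2$. These moments are nonnegative and cannot increase when $y$ is projected.

In particular, $\langle u_0^1,u_0^2\rangle\to0$ in probability. Since $\mu|u_1|$ and $\mu|v_1|$ are tight by (C2), the displayed difference vanishes in probability. The same moment comparison bounds $E\cosh\{(1+\eta)\zeta_{12}\}$. It also shows that $m$ is nondecreasing on $[0,1]$, so $0<\omega\le1$.

*Part 1.* We have $E_QL_t^2=Ee^{t^2\zeta_{12}}$ and $L_t=P_\rho L_{t/\rho}$. Nelson's inequality with $\rho^{-2}=1+\eta$ gives the first bound. The Paley–Zygmund inequality then verifies the hypothesis of Lemma 2, giving the negative moments.

The quantity $t^{-2}|\nabla\log L_t|^2$ is the mean overlap of two independent posterior draws. By Jensen's inequality,
$$E_Q\{L_t^2(t^{-1}|\nabla\log L_t|)^{2k}\}\le E\{|\zeta_{12}|^ke^{t^2\zeta_{12}}\}\le C_k .$$
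Cauchy–Schwarz and the negative moments remove the weight $L_t^2$. Taking $\mathbb U_d=\mathbb F_d$ covers $L^*$.

*Part 2.* Since $L=E_Q(L^*\mid\bar X_{00})$,
$$E_Q(L^*-L)^2=Ee^{\langle S^1,S^2\rangle}-Ee^{\zeta_{12}}\to0 .$$
Part 1 now gives $L/L^*\to1$ under $Q$.

For complex $t,z$ with $|t|^2,|z|^2<1+\eta/2$, use the bilinear pairing to define
$$\Delta(t,z)=m(tz)\langle\nabla L_t,\nabla L_z\rangle-tz\,m'(tz)L_tL_z .$$
This is holomorphic and uniformly bounded in $L^1(Q)$, because
$$E_Q|L_t|^2=Ee^{|t|^2\zeta_{12}},\qquad E_Q|\nabla L_t|^2=|t|^2E\{\zeta_{12}e^{|t|^2\zeta_{12}}\}.$$

For real $|t|,|z|\le1/3$, put $(t_1,\dots,t_4)=(t,z,t,z)$ and $a(y)=m(tz)y-m'(tz)$. Then
$$E_Q\Delta^2=(tz)^2E\Big\{a(\zeta_{12})a(\zeta_{34})\exp\sum_{j<k}t_jt_k\zeta_{jk}\Big\}.$$
Hölder's inequality gives uniform integrability. The limit factorizes by (C3), and it is zero because $E\{a(\xi)e^{tz\xi}\}=0$.

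Fix $t_0\in(0,1]$. The functions $E_Q\{\Delta(t,z)\operatorname{sign}\Delta(t_0,1)\}$ are uniformly bounded and holomorphic, and they tend to zero on a real square. By Montel's theorem and the identity theorem, they tend to zero at $(t_0,1)$. Thus $E_Q|\Delta(t_0,1)|\to0$.

Since $\Delta(t,1)=t\,m(t)L_tL\varepsilon_t$, the negative moments give $\varepsilon_t\to0$ under $Q$. Both conclusions transfer to $P$ because $L^*$ is bounded in $L^2(Q)$. ∎

We will use one consequence of part 1 and Hölder's inequality. If a function $F$ of the core is bounded in every $L^k(Q)$, then
$$E_P|FL_t/L|^r=E_Q\{|F|^rL_t^rL^{1-r}\}\le C_r\qquad(2\le r<2+\eta). \tag{13}$$

### A.5 Proof of Theorem 2

Let $K\in\mathbb K$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda>0$. Use the filter (5), and put
$$\nu=\lambda\int_0^1t^{\lambda-1}\omega(t)L_t\,dt,\qquad g=\frac\nu L\langle K,X\rangle+W_K(T).$$
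We show that $\langle K,X\rangle$ is close to $\phi_K+g$, and that $g$ is close to $\mathcal T'$. All remainders are in $L^2(P)$ and are uniform in $\lambda$.

*Step 1: the decomposition.* Direct differentiation gives $\langle x,\nabla L_t\rangle-\operatorname{div}\nabla L_t=t\,\partial_tL_t$. Therefore
$$\begin{aligned}\Gamma&=\int_0^1t^{\lambda-1}\omega\left\{\frac{t\,\partial_tL_t}{L}+\frac{\langle\nabla L_t,\nabla L\rangle}{L^2}\right\}dt\\&=\frac1L\int_0^1t^\lambda\,\partial_t(\omega L_t)\,dt+\int_0^1t^\lambda\omega\,\varepsilon_t\frac{L_t}L\,dt .\end{aligned}$$
The first term is $1-\nu/L$, by integration by parts. By Lemma 3 and (13), the $L^2(P)$ norm of $\varepsilon_tL_t/L$ is uniformly bounded and tends to zero for each $t$. The second term vanishes by dominated convergence. Hence
$$\Gamma=1-\nu/L+o(1),\qquad \langle K,X\rangle=\phi_K+g+o(1). \tag{14}$$

*Step 2: the nuisance score.* For $a\in\mathbb U_1$ and $b\in\mathbb U_2$, substitute
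$$S'=(t\mu u_0+\delta a)(v_0+\delta'b)^\top \tag{15}$$
into (8). The four blocks of $S'$ remain orthogonal under $\Pi J$. Thus $|\Pi JS'|^2$ contains no term proportional to $\delta$, $\delta'$ or $\delta\delta'$.

Take the mixed derivative at $\delta=\delta'=0$ and average over $S$. This shows that
$$\frac{L_t\langle\Pi JA,X\rangle+\langle A,\bar X_{10}(\nabla L_t)^\top\bar X_{01}\rangle}{L^*}\in\mathcal T'$$
for $A=ab^\top$, and by linearity for every $A\in\mathbb U$. Choose $A=J^\top K$, so that $\Pi JA=\lambda K$. Integrating against $t^{\lambda-1}\omega(t)\,dt$ gives $g^*:=gL/L^*\in\mathcal T'$.

By (10), (13) and (C2), $g$ is bounded in $L^r(P)$ for some $r>2$. Lemma 3 bounds $Lg$ in $L^r(Q)$ for every $r<2+\eta$. With the negative moments of $L^*$, this also bounds $g^*$ in $L^r(P)$ for some $r>2$. Since $L/L^*\to1$ in probability, $g^*-g\to0$ in $L^2(P)$.

*Step 3: the information.* The function $\phi_K$ is orthogonal to $\mathcal T'$, so (14) and Step 2 imply
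$$\tilde\ell_K=\phi_K+o(1). \tag{16}$$
For any unit $K'\in\mathbb K$, the variable $\langle K',X\rangle$ is independent of the core and borders. Hence
$$E_P(\tilde\ell_K\tilde\ell_{K'})=E_P\{\phi_K\langle K',X\rangle\}+o(1)=\langle K,K'\rangle E_P\Gamma+o(1).$$
By (14) and integration by parts,
$$E_P\Gamma=1-\lambda\int_0^1t^{\lambda-1}\omega(t)\,dt+o(1)=\mathcal E(\lambda)+o(1).$$
For $\lambda=0$ we have $\tilde\ell_K=\langle K,X\rangle$ exactly. As $\mathbb K$ has bounded dimension, (9) completes the proof. ∎

### A.6 Proof of Corollary 1

The pairwise inner products of four independent uniform unit vectors in $\mathbb R^n$, multiplied by $\sqrt n$, converge to independent standard normals. Their even moments are at most the Gaussian ones. This gives (C2).

For $D=2$ and $\theta<1$, it also gives (C3), with $\xi$ equal to $\theta$ times a product of two independent standard normals. Thus
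$$m(t)=(1-\theta^2t^2)^{-1/2},\qquad \int_0^1m(t)\,dt=\frac{\arcsin\theta}{\theta},$$
and Theorem 2 proves part 1 for $\theta<1$.

For $\theta\ge1$ we show that $\tau\to1$. This concerns only the law of $S$, so we may take $M=1$. Suppose that $\tau\le1-c$ along a subsequence. The random map $x\mapsto\rho x+\sqrt{1-\rho^2}Z$ shows that the same bound holds for $\rho S$, for every $\rho<1$. Then (11) bounds $\mathcal E_{\rho^2\theta}$ away from one, uniformly over $\rho^2\theta<1$. This contradicts (7). Theorem 1 now proves parts 1 and 2 for $\theta\ge1$.

In part 2, both $H$ and $JJ^\top H$ lie in $\mathbb L^\perp$. A fraction $1/M$ of $|H|^2$ therefore belongs to the eigenvalue $1$ of $\Lambda$, and the rest to the eigenvalue $0$. Theorem 2 gives the claim for $\theta<1$.

In part 3, the overlap is a two-mode overlap times a factor that is at most one in absolute value and tends to zero in probability. By uniform integrability, $E_Q(L^*)^2\to1$. Hence $\tau\to0$, and Theorem 1 applies. ∎

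### A.7 Proofs of the Propositions

*Proposition 1.* Split $K=\Pi(\partial_jB)\hat w$ into its leading $R\times R$ block, its columns $b>R$ and its rows $a>R$. Each piece is orthogonal to $\mathbb L$, and its inner product with $\widetilde X$ has the form (3). Given any mean, $\hat w$ is independent of $\Pi X$. Lemma 1 therefore shows that $\psi$ is unbiased.

The function $\psi$ is smooth in $\beta$, and it and its derivatives grow at most exponentially in $x$, locally uniformly in $\beta$. Theorems 5.41–5.42 of van der Vaart (1998) then give a consistent, asymptotically normal root with the sandwich covariance whenever the Jacobian is nonsingular.

Under the working law, each piece $K$ satisfies $E_P(\phi_K-\tilde\ell_K)^2=o(|K|^2)$, by (16) or Section A.3. The bound is uniform because, by symmetry, there are only three kinds of core. By bounded convergence, a sufficiently narrow smoothing of $\chi$ preserves it.

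Changing the sign of a row or column with index above $R$ preserves $P$ and $\mathcal T'$. It leaves $\Gamma$ invariant and acts equivariantly on $T$. The error $\phi_K-\tilde\ell_K$ of the piece in that row or column is odd under this change, while all other errors are even. The errors are therefore orthogonal.

It follows that, uniformly over directions, $\psi$ differs from the efficient score $\tilde\ell$ by $o(I_0^{1/2})$ in $L^2$. Differentiating the unbiasedness identity, and using $\psi\perp\mathcal T$, gives $E\,\partial_\beta\psi=-E\psi\tilde\ell^\top$. In coordinates where $\mathbf I_0$ is the identity, both $E\psi\tilde\ell^\top$ and $E\psi\psi^\top$ equal $\mathcal E_\theta$ times the identity, up to $o(1)$ in operator norm. This proves the claim. ∎

*Proposition 2.* Let $N_d$ be the projection of $\dot B^d(B^d)^+$ onto $\mathbb F_d^\perp$, where $+$ denotes the pseudoinverse. Rotations with derivative $N_d-N_d^\top$ carry $\mathbb F_d$ along the path. Applying them to $S$ adds
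$$-\langle N_1^\top\hat S+\hat SN_2,\ X\rangle,\qquad \hat S=E(S\mid X)=\nabla\log L^*,$$
to the score. By isotropy, its second moment is $E|\hat S|^2\sum_d|N_d|^2/(p_d-R)$. This is $o(I_0)$ by Lemma 3 and the hypotheses.

It remains to check that Section A.5 needs only feasible layers. The reduction (9) and the unbiasedness of $\phi_K$ are unaffected by the constraint. Since $M=1$, Step 2 uses $A=K\in\mathbb U\cap\mathbb L^\perp$.

Extend the population factors to bases of $\mathbb U_1$ and $\mathbb U_2$, and let $a_j,b_k$ be the dual bases. The matrices $a_jb_k^\top$, omitting those with $j=k\le R$, span $\mathbb U\cap\mathbb L^\perp$. For each of them, (15) is orthogonal to every population layer. Thus $g^*$ lies in the constrained nuisance space, and (16) holds there too. ∎
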